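# Kernel Ridge Regression at the Square Root of the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nyström methods and random features solve a regularized kernel system on $n$ points by computing at least $d_{\rm eff}$ numbers per point, where $d_{\rm eff}$ is the effective dimension. This paper shows that about $\sqrt{d_{\rm eff}}$ numbers are enough. For the Gaussian kernel, with arbitrary data and bandwidth, the system can be solved to any fixed accuracy in $n\,d_{\rm eff}^{0.626}+d_{\rm eff}^{\,\omega}$ operations, or in $n\,d_{\rm eff}^{1/2+\gamma}+\mathrm{poly}(d_{\rm eff})$ operations for any $\gamma>0$. The suppressed factors are polynomial in the dimension of the data and polylogarithmic in $n$ and the regularization. Higher accuracy only changes the level at which the effective dimension is measured. The main tool is a data-oblivious, two-sided sketch for entrywise products of low-rank matrices. Reductions from clique problems indicate that fast matrix multiplication is needed to beat $n\,d_{\rm eff}$, and that some power of $d_{\rm eff}$ must multiply $n$.

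## 1. Motivation

In 2017, Musco and Woodruff [21] asked in the title of a paper,

> "Is input sparsity time possible for kernel low-rank approximation?"

For linear regression, sketching separates the number of observations from the rank. One reads the data and then solves a small problem [8]. For kernel regression in high dimension, the two quantities multiply. The Nyström preconditioner of Frangella, Tropp, and Udell [11] is typical: it succeeds once its rank is comparable with the effective dimension $d_{\rm eff}$, so it occupies about $n\,d_{\rm eff}$ numbers.

A low-rank method cannot use a much smaller rank, which makes this cost look final. We will show that it is not. The dominant range of a Gaussian kernel matrix is captured by the pairwise products of about $\sqrt{d_{\rm eff}}$ random features, and these products never have to be written down.

### 1.1. The sketch

Consider points $x_1,\dots,x_n\in\mathbb R^D$, a bandwidth $\sigma>0$, and the system
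$$
(K+\mu I)\alpha=b,\qquad K_{ij}=\exp\big(-\|x_i-x_j\|^2/(2\sigma^2)\big),\qquad \mu>0. \tag{1.1}
$$
The effective dimension at level $\lambda$ is $d_{\rm eff}(\lambda)=\operatorname{tr}(K(K+\lambda I)^{-1})$.

Up to a negligible error, $K$ is an entrywise product $G_1\circ\cdots\circ G_p$ of matrices of logarithmic rank. A random sweep from the left compresses the first $t$ factors into a thin matrix $V_t$. Random sweeps from the right compress the remaining factors into a thin matrix $W_t$. The sketch is
$$
Z=[\,V_1\odot W_1\ \ \cdots\ \ V_p\odot W_p\,], \tag{1.2}
$$
where $V\odot W$ contains every entrywise product of a column of $V$ with a column of $W$.

The matrices $V_t$ and $W_t$ have about $\sqrt{d_{\rm eff}}$ columns, so $Z$ has about $d_{\rm eff}$ columns. Applying $Z$ to one vector reduces to products of thin matrices, to which fast matrix multiplication applies.

### 1.2. Guarantees

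Let $\omega>2$ be an achievable exponent for square matrix multiplication, such as $2.372$ [4]. The notation $\widetilde O$ hides polynomial factors in $D$ and in the logarithms of the other parameters.

**Theorem 1.1 (Square-root approximation).** *Let $K$ be any Gaussian kernel matrix, let $\lambda>0$, and set $d=1+d_{\rm eff}(\lambda)$. With probability at least $1-\delta$, and without knowledge of $d$, a randomized algorithm constructs an implicit positive-semidefinite (psd) matrix $\hat K$ of rank $\widetilde O(d)$ such that*
$$
\Big|\sqrt{v^T\hat Kv}-\sqrt{v^TKv}\Big|\le\sqrt\lambda\,\|v\|\qquad\text{for all }v\in\mathbb R^n. \tag{1.3}
$$
*The algorithm uses $\widetilde O(n\sqrt d+d^2)$ storage. For any fixed $\gamma>0$, it can be implemented with either of the operation counts*
$$
\widetilde O\big(n\,d^{0.626}+d^{\,\omega}\big)\qquad\text{or}\qquad \widetilde O\big(n\,d^{1/2+\gamma}+d^{\,c(\gamma)}\big). \tag{1.4}
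$$
*Within the same bounds, one can multiply a vector by $\hat K$, or solve a system in $\hat K+\mu I$ to any prescribed accuracy.*

**Corollary 1.2 (Solving the kernel system).** *Let $0<\epsilon\le1$ and take $\lambda=\epsilon^2\mu/16$. Then*
$$
(1-\epsilon/3)(K+\mu I)\preceq\hat K+\mu I\preceq(1+\epsilon/3)(K+\mu I). \tag{1.5}
$$
*Consequently, a vector with $\|\hat\alpha-\alpha\|_{K+\mu I}\le\epsilon\|\alpha\|_{K+\mu I}$ can be computed at the cost (1.4), with $d=1+d_{\rm eff}(\epsilon^2\mu)\le1+d_{\rm eff}(\mu)/\epsilon^2$.*

Both results are proved in Section 4. Apart from logarithms, the regularization and the accuracy enter only through the effective dimension. No power of the condition number appears, and the diameter of the data is irrelevant. With $\epsilon=1$, the matrix $\hat K+\mu I$ is a preconditioner that brings the condition number down to at most $2$.

Section 5 gives conditional lower bounds. Under the hyperclique hypothesis, no algorithm runs in time $\widetilde O(n+\mathrm{poly}(d_{\rm eff}))$, even at constant accuracy.

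### 1.3. Example: Polynomial spectral decay

Suppose that $D=n^{o(1)}$ and $\lambda_j(K)\le n/j^2$. The usual balance between bias and variance selects $\mu=n^{1/3}$, so $d_{\rm eff}(\mu)=O(n^{1/3})$, and the mean squared error is $O(n^{-2/3})$. A Nyström factor of this rank has $n^{4/3}$ entries. Corollary 6.1 attains the same statistical rate in $O(n^{1.21})$ operations.

Theorem 1.1 also applies at very high accuracy. If $\lambda_{k+1}(K)\le n^{-100}$, take $\lambda=n^{-99}$. Then $d\le k+2$, and (1.3) gives $\|K-\hat K\|\le3n^{-49}$ at a cost of $\widetilde O(nk^{0.626}+k^\omega)$.

### 1.4. Comparison to prior work

Nyström methods [3, 11, 20, 24] and kernel sketches [2, 28] form or evaluate a matrix with $n$ rows and at least about $d_{\rm eff}$ columns. For algorithms that see only kernel entries, $\Omega(n\,d_{\rm eff})$ evaluations are necessary in the worst case to approximate $\alpha$ in the Euclidean norm [10]. Our algorithm uses the coordinates of the points.

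The fast Gauss transform [12] also uses coordinates, but its cost is exponential in $D$. Subquadratic matrix–vector products in high dimension are available for nonnegative vectors [25] or under a sparsity assumption [13], at a cost polynomial in the inverse error. To our knowledge, Theorem 1.1 is the first bound that is polynomial in $D$, polylogarithmic in $1/\mu$, and sublinear in $d_{\rm eff}$ per data point.

Several ingredients come from earlier work:

- Evaluating product features by fast matrix multiplication appears in multipoint evaluation [22] and correlation search [27].
- Each sweep is a tensor-train random projection [2, 23]. Left and right sweeps are combined in [15] to approximate a single tensor.
- The principle that a one-sided embedding bound suffices for low-rank approximation is developed in [7].
- A square-root saving from two-sided access was found in [5] for learning structured matrices.

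The new ingredient is Theorem 3.1, which shows that sweeps of width about $\sqrt{d_{\rm eff}}$ capture the whole kernel matrix.

### 1.5. Roadmap

Section 2 introduces product kernels. Section 3 analyzes the sketch, and Section 4 turns it into a solver. Section 5 contains the lower bounds, and Section 6 gives applications. Longer proofs are in the appendices.

### 1.6. Notation

We write $\preceq$ for the psd order, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_A^2=v^TAv$. The symbol $\circ$ is the entrywise product. The $i$th row of $V\odot W$ is the Kronecker product of the $i$th rows of $V$ and $W$, so
$$
(V\odot W)(M\otimes I)(V\odot W)^*=(VMV^*)\circ(WW^*).
$$
By the Schur product theorem, entrywise multiplication by a psd matrix preserves the psd order. A correlation matrix is a psd matrix with unit diagonal. The letter $C$ denotes absolute constants, and $0<\delta<1/2$.

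We count exact real arithmetic operations, with unit cost for elementary functions and for normal or uniform random numbers. Operation counts hold on the event that the algorithm succeeds. For product kernels, $\widetilde O$ hides polynomial factors in the parameters $p$ and $r$ in place of $D$.

## 2. Product kernels

### 2.1. Definition and basic properties

A *product kernel matrix* has the form
$$
K=G_1\circ\cdots\circ G_p,\qquad G_t=X_tX_t^T,\qquad X_t\in\mathbb R^{n\times r},
$$
where the rows of $X_1$ have norm at most one and the rows of $X_2,\dots,X_p$ have norm one. Every entrywise product of psd matrices of rank at most $r$ is a multiple of such a matrix.

For $J\subseteq\{1,\dots,p\}$, let $G_J$ be the entrywise product of the factors indexed by $J$. The empty product is the all-ones matrix. Abbreviate $H_t=G_{\{t+1,\dots,p\}}$.

For a psd matrix $A$ and a positive diagonal matrix $\Delta$, define $d_{\rm eff}(A;\Delta)=\operatorname{tr}(A(A+\Delta)^{-1})$.

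**Lemma 2.1.** *Let $A$ and $A'$ be psd, and let $H=\sum_a x_ax_a^T$ be a correlation matrix.*

1. *For every $P\succ0$ and all vectors $g_a$, we have $\big\|\sum_a x_a\circ g_a\big\|^2_{(P\circ H)^{-1}}\le\sum_a\|g_a\|^2_{P^{-1}}$.*
2. *$d_{\rm eff}(A;\Delta)\le d_{\rm eff}(A\circ H;\Delta)$.*
3. *$d_{\rm eff}(A';\Delta)\le d_{\rm eff}(A+A';\Delta)\le d_{\rm eff}(A;\Delta)+\operatorname{tr}((A+\Delta)^{-1}A')$.*
4. *$d_{\rm eff}(A;\Delta/c)\le c\,d_{\rm eff}(A;\Delta)$ for $c\ge1$.*
5. *Changing one diagonal entry of $\Delta$ changes $d_{\rm eff}(A;\Delta)$ by at most one.*

The proof is in Appendix B.1.

### 2.2. The Gaussian kernel

The Gaussian kernel is a product over coordinates, but the factors have large rank when the data are spread out. Wrapping each coordinate around several circles of random length removes this difficulty.

**Proposition 2.2.** *Let $K$ be a Gaussian kernel matrix, and let $0<\eta<1/2$. In $O(npr)$ operations, one can draw a product kernel matrix $K'$ with $p=O(D\log(n/\delta))$ and $r=O(\log(p/\eta))$ such that $\max_{ij}|K_{ij}-K'_{ij}|\le\eta$ with probability at least $1-\delta$.*

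The proof is in Appendix B.2.

### 2.3. Cost of multiplication

Suppose that $V$ and $W$ are $n\times m$. If the entries of a vector $u$ are arranged in an $m\times m$ matrix $M$, then $(V\odot W)u$ lists the row sums of $(VM)\circ W$. Likewise, $(V\odot W)^Tv$ lists the entries of $V^T\operatorname{diag}(v)W$.

Let $\mathsf M(n,m)$ bound the cost of matrix products of these two shapes. The rectangular multiplication exponents are symmetric in their arguments. They satisfy $\omega(1,2,1)\le3.250035$ [4] and $\omega(1,k,1)-k\to1$ as $k\to\infty$ [19]. Splitting the rows into blocks of size $m^2$ or $m^k$ gives
$$
\mathsf M(n,m)=O\big((n+m^2)\,m^{1.251}\big),\qquad \mathsf M(n,m)=O\big((n+m^{k(\gamma)})\,m^{1+\gamma}\big). \tag{2.1}
$$

## 3. The two-sided sketch

### 3.1. Construction

> **Algorithm 3.1 (Two-sided sketch).** Input: factors $X_1,\dots,X_p$ and a width $m$.
>
> 1. *Left sweep.* Set $A_0=\mathbf 1$. For $t=1,\dots,p$, set $V_t=A_{t-1}\odot X_t$ and $A_t=V_t\Omega_t$. The matrix $\Omega_t$ has $m$ columns and real centered normal entries of variance $1/m$.
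> 2. *Right sweeps.* For $j=1,\dots,m$, set $B_p^{(j)}=\mathbf 1$. For $t=p,\dots,2$, set $B_{t-1}^{(j)}=(X_t\odot B_t^{(j)})\Psi_t^{(j)}$. The matrix $\Psi_t^{(j)}$ has $p$ columns and circular complex normal entries of variance $1/p$.
> 3. Let $W_t$ collect the columns of $\operatorname{Re}B_t^{(j)}/\sqrt m$ and $\operatorname{Im}B_t^{(j)}/\sqrt m$ for all $j$.
> 4. Return the pairs $(V_t,W_t)$, which represent $Z_t=V_t\odot W_t$ and $Z=[Z_1\ \cdots\ Z_p]$.

All random entries are independent of one another and of the data. The matrix $Z$ has at most $2p^2rm^2$ columns, and its representation occupies $\widetilde O(nm)$ numbers. Construction, multiplication by $Z$, and multiplication by $Z^T$ each cost $\widetilde O(\mathsf M(n,m))$.

### 3.2. Analysis of the sketch

**Theorem 3.1 (The sketch dominates the kernel).** *Let $K$ be a product kernel matrix, let $\Delta$ be positive diagonal, and let $d\ge\max\{1,d_{\rm eff}(K;\Delta)\}$. If*
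$$
m\ge C\,p^3r\,\sqrt d\,\log(np/\delta),
$$
*then, with probability at least $1-\delta$,*
$$
K+\Delta\preceq\Lambda\,(ZZ^T+\Delta),\qquad\text{where }\Lambda=5500\,pr.
$$

The proof follows the hybrid matrices $N_t=(A_tA_t^T)\circ H_t$, in which only the first $t$ factors have been compressed. They satisfy
$$
N_0=K,\qquad N_{t-1}=(V_tV_t^T)\circ H_t,\qquad N_{p-1}=Z_pZ_p^T. \tag{3.1}
$$
At step $t$, we split the coefficient space of $V_t$ into heavy and light directions. There are few heavy directions, so $\Omega_t$ preserves them and passes them to the next step. The light directions need only about $d/m$ features from the right, so $Z_t$ captures them. The two requirements balance when $m\approx\sqrt d$.

#### 3.2.1. Heavy and light directions

The key estimate controls the variance of a right sweep by a single matrix whose trace is comparable with the effective dimension.

**Proposition 3.2 (Variance of a right sweep).** *Fix $t\ge1$ and a real matrix $V$ with $n$ rows. Set $N=(VV^T)\circ H_t$ and $P=N+\Delta$. Let $R=B_tB_t^*$ come from one right sweep. There is a real psd matrix $\Sigma$ with $\operatorname{tr}\Sigma\le \mathrm e\,d_{\rm eff}(N;\Delta)$ that has the following property. For every real orthogonal projector $Q$, the matrix $E=VQV^T$ satisfies*
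$$
\mathbb E[E\circ R]=E\circ H_t,\qquad \mathbb E\big[(E\circ R)P^{-1}(E\circ R)\big]\preceq\|Q\Sigma Q\|\,P.
$$

The proof is in Appendix A.1. The heavy directions are the leading eigenvectors of $\Sigma$. They depend on inverses of kernel matrices, but the algorithm never has to find them.

#### 3.2.2. The left sweep

We need two consequences of Gaussian concentration. Both are proved in Appendix B.3.

**Lemma 3.3 (Traces).** *Fix a psd matrix $M$. With probability at least $1-2p\,\mathrm e^{-m/(32p^2)}$, we have $\frac12\operatorname{tr}(MK)\le\operatorname{tr}(MN_t)\le2\operatorname{tr}(MK)$ for all $t\le p$.*

**Lemma 3.4 (Heavy directions).** *Let $\Omega$ have at most $mr$ rows, $m$ columns, and independent centered normal entries of variance $1/m$. Let $Q$ be a fixed orthogonal projector whose null space has dimension at most $m/(16p^2)$. With probability at least $1-2\mathrm e^{-m/(32p^2)}$,*
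$$
I\preceq(1+1/p)^3\,\Omega\Omega^T+100\,pr\,Q.
$$

#### 3.2.3. Proof of Theorem 3.1

We use the matrix Bernstein inequality [26, Theorem 1.4]. Let $Y_j$ be independent, centered, Hermitian $n\times n$ matrices with $\lambda_{\max}(Y_j)\le L$ and $\|\sum_j\mathbb EY_j^2\|\le v$. Then
$$
\mathbb P\Big\{\lambda_{\max}\Big(\sum\nolimits_jY_j\Big)\ge s\Big\}\le n\exp\Big(\frac{-s^2/2}{v+Ls/3}\Big). \tag{3.2}
$$
The summands need to be bounded on one side only.

Apply Lemma 3.3 with $M=(K+\Delta)^{-1}$, followed by item 3 of Lemma 2.1. Except with probability $\delta/3$, we have $d_{\rm eff}(N_t;\Delta)\le3d$ for every $t$. Write $P_t=N_t+\Delta$.

Fix $1\le t<p$. Condition on values of $\Omega_1,\dots,\Omega_{t-1}$ for which $d_{\rm eff}(N_{t-1};\Delta)\le3d$. Proposition 3.2, with $V=V_t$, supplies a matrix $\Sigma$ with trace at most $9d$. Let $Q$ project away from its $\lfloor m/(16p^2)\rfloor$ leading eigenvectors, with $Q=0$ if there are not that many. Then
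$$
\|Q\Sigma Q\|\le144\,p^2d/m.
$$
The projector $Q$ is independent of $\Omega_t$ and of the right sweeps. Set $E=V_tQV_t^T$.

*Light directions.* Let $R_j=B_t^{(j)}B_t^{(j)*}$, and define
$$
Y_j=P_{t-1}^{-1/2}\,(E\circ H_t-E\circ R_j)\,P_{t-1}^{-1/2}.
$$
These matrices are independent and centered. Since $E\circ R_j\succeq0$ and $E\circ H_t\preceq P_{t-1}$, we have $\lambda_{\max}(Y_j)\le1$. Proposition 3.2 gives $\|\sum_j\mathbb EY_j^2\|\le144p^2d$.

Apply (3.2) with $s=m\theta$, where $\theta=1/(200p^2r)$, and test the result on real vectors. The real part of $m^{-1}\sum_jR_j$ is $W_tW_t^T$. By the choice of $m$, except with probability $\delta/(3p)$,
$$
E\circ H_t\preceq E\circ(W_tW_t^T)+\theta P_{t-1}\preceq Z_tZ_t^T+\theta P_{t-1}. \tag{3.3}
$$

*Heavy directions.* Except with probability $\delta/(3p)$, the inequality in Lemma 3.4 holds for $\Omega_t$. Conjugate it by $V_t$ and multiply entrywise by $H_t$ to obtain
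$$
N_{t-1}\preceq(1+1/p)^3N_t+100\,pr\,(E\circ H_t). \tag{3.4}
$$

Substitute (3.3) into (3.4) and add $\Delta$. This gives
$$
\Big(1-\frac1{2p}\Big)P_{t-1}\preceq(1+1/p)^3P_t+100\,pr\,Z_tZ_t^T.
$$
Hence $P_{t-1}\preceq(1+1/p)^4(P_t+100\,pr\,Z_tZ_t^T)$. By a union bound, this holds for all $t<p$ with probability at least $1-\delta$. Iterating and using (3.1), we conclude that
$$
K+\Delta\preceq\mathrm e^4\,(100\,pr\,ZZ^T+\Delta)\preceq\Lambda(ZZ^T+\Delta).\qquad\blacksquare
$$

## 4. From the sketch to a solver

Theorem 3.1 bounds $ZZ^T$ from below only, and in some directions $ZZ^T$ may be much larger than $K$. We therefore use $Z$ only as a basis. We evaluate the kernel on a small set of landmarks and extend it to all points by regression in this basis.

### 4.1. Row sampling

Fix $\nu>0$. The ridge leverage scores of a psd matrix $A$ are $\tau_i(A)=[A(A+\nu I)^{-1}]_{ii}$. Given probabilities $\pi_i$, a *sampling matrix* $S$ contains the row $e_i^T/\sqrt{\pi_i}$ with probability $\pi_i$, independently for each $i$.

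**Lemma 4.1.** *Let $F\in\mathbb R^{n\times\ell}$.*

1. *If $\pi_i\ge\min\{1,C\tau_i(FF^T)\log(n/\delta)\}$ for all $i$, then, with probability at least $1-\delta$,*
$$
\tfrac12(F^TF+\nu I)\preceq F^TS^TSF+\nu I\preceq\tfrac32(F^TF+\nu I). \tag{4.1}
$$
2. *Suppose that products with $F$ and $F^T$ cost $T\ge n$, that any $\widetilde O(\ell)$ rows of $F$ can be formed in $\widetilde O(\ell^\omega)$ operations, and that a bound $L\ge\|F\|^2$ is known. In $\widetilde O(T+\ell^\omega)$ operations, with probability at least $1-\delta$, one can compute numbers $\hat\tau_i\in[\tau_i(FF^T),C\tau_i(FF^T)]$ and solve a system in $FF^T+\nu I$ to relative error $\epsilon$ in the energy norm. The dependence on $L/\nu$ and $1/\epsilon$ is polylogarithmic.*

These facts follow known arguments [14, 16]. Appendix B.4 gives the details.

### 4.2. The algorithm

> **Algorithm 4.1 (Square-root approximation).** Input: a product kernel matrix $K$ in factored form, a tolerance $\lambda$, and a bound $d\ge1+d_{\rm eff}(\lambda)$.
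>
> 1. Set $\nu=\lambda/(36\Lambda)$. Draw $Z$ with the width that Theorem 3.1 prescribes for effective dimension $36\Lambda d$ and failure probability $\delta/n$.
> 2. Compute estimates $\hat\tau_i$ of $\tau_i(ZZ^T)$ by Lemma 4.1.
> 3. Draw $S$ with $\pi_i=\min\{1,\,C\Lambda(\hat\tau_i+1/n)\log(n/\delta)\}$.
> 4. Return, in factored form,
> $$\hat K=U(SKS^T+\nu I)U^T,\qquad U=Z(Z^TS^TSZ+\nu I)^{-1}Z^TS^T.$$

### 4.3. Analysis of the algorithm

The first step is to show that the leverage scores of the sketch control those of the kernel.

**Lemma 4.2.** *With probability at least $1-\delta$, the sketch in Algorithm 4.1 satisfies $K\preceq\Lambda(ZZ^T+\nu I)$ and*
$$
\tau_i(K+ZZ^T)\le2\Lambda\big(\tau_i(ZZ^T)+1/n\big)\qquad\text{for all }i.
$$

*Proof.* Let $\Delta_i$ equal $\nu I$, except that its $i$th diagonal entry is $\nu/n$. Items 4 and 5 of Lemma 2.1 give $d_{\rm eff}(K;\Delta_i)\le36\Lambda d$. By Theorem 3.1 and a union bound, $K+\Delta_i\preceq\Lambda(ZZ^T+\Delta_i)$ for all $i$. This implies the first claim. It also implies
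$$
K+ZZ^T+\Delta_i\preceq2\Lambda(ZZ^T+\Delta_i). \tag{4.2}
$$

Define $s_i(A)=\min\{v^TAv+\nu\sum_{j\ne i}v_j^2:v_i=1\}$. Then $s_i(A)+\nu=1/[(A+\nu I)^{-1}]_{ii}$, so $\tau_i(A)=\phi(s_i(A))$ with $\phi(s)=s/(s+\nu)$. Minimizing the quadratic forms in (4.2) over vectors with $v_i=1$ gives
$$
s_i(K+ZZ^T)\le2\Lambda\big(s_i(ZZ^T)+\nu/n\big).
$$
The second claim follows because $\phi$ is increasing and concave, with $\phi(0)=0$ and $\phi(\nu/n)\le1/n$. ∎

The second step is a deterministic error bound.

**Proposition 4.3.** *Suppose that $K\preceq\Lambda(ZZ^T+\nu I)$ and that (4.1) holds for $F=[\,Z\ \ K^{1/2}\,]$. Then $\big|\|v\|_{\hat K}-\|v\|_K\big|\le6\sqrt{\Lambda\nu}\,\|v\|$ for all $v$.*

The proof is in Appendix A.2.

**Theorem 4.4 (Product kernels).** *With probability $1-O(\delta)$, Algorithm 4.1 returns a matrix of rank $\widetilde O(d)$ that satisfies (1.3). It uses $\widetilde O(n\sqrt d+d^2)$ storage and $\widetilde O(\mathsf M(n,\lceil\sqrt d\,\rceil)+d^\omega)$ operations. Products with $\hat K$ and solves with $\hat K+\mu I$ obey the same bounds.*

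*Proof.* By Lemma 4.2, the probabilities in step 3 meet the requirement of Lemma 4.1 for $F=[\,Z\ \ K^{1/2}\,]$. Proposition 4.3 then gives (1.3), since $36\Lambda\nu=\lambda$.

The width is $m=\widetilde O(\sqrt d)$, so $Z$ has $\ell=\widetilde O(d)$ columns, and each of its rows can be formed in $O(\ell)$ operations. Since $\mathbb E[ZZ^T]=pK$, Markov's inequality gives $\|Z\|^2\le pn/\delta$ with probability at least $1-\delta$. Steps 1 and 2 are therefore within the stated cost.

The scores $\tau_i(ZZ^T)$ sum to at most $\ell$. By the Chernoff bound, $S$ has $\widetilde O(d)$ rows with probability at least $1-\delta$. Forming $SZ$, forming $SKS^T$, and computing a Cholesky factor of $SKS^T+\nu I$ cost $\widetilde O(d^\omega)$.

At the same cost, we obtain $\hat K=(Z\Gamma)(Z\Gamma)^T$ for an explicit matrix $\Gamma$ with $\widetilde O(d)$ rows and columns. This representation gives the products. Lemma 4.1 gives the solves, when applied to $F=Z\Gamma$ with ridge $\mu$ and $L=(\sqrt n+\sqrt\lambda)^2$. ∎

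### 4.4. Parameter selection

Algorithm 4.1 asks for a bound on the effective dimension, which we can obtain by continuation. Begin at the least level $\lambda'=2^j\lambda\ge n$ with $j\ge0$, where $d_{\rm eff}(\lambda')\le1$.

Suppose we have an upper bound on $1+d_{\rm eff}(\lambda')$ that is accurate to a constant factor. Run Algorithm 4.1 with tolerance $\lambda'$. The calculation (4.3) below shows that $M=(\hat K+16\lambda'I)^{-1}$ is within a constant factor of $(K+16\lambda'I)^{-1}$ in the psd order.

Draw a fresh left sweep of width $\widetilde O(1)$, and compute $\operatorname{tr}(A_p^TMA_p)$ with $\widetilde O(1)$ solves. By Lemma 3.3, this number is within a constant factor of $d_{\rm eff}(16\lambda')$. By item 4 of Lemma 2.1, it is also within a constant factor of $d_{\rm eff}(\lambda'/2)$. We can therefore proceed to the level $\lambda'/2$.

Each estimate is made afresh, so the constants do not accumulate. There are logarithmically many levels, and the effective dimension at each is at most $d_{\rm eff}(\lambda)$. After rescaling $\delta$, Theorem 4.4 holds with $d=1+d_{\rm eff}(\lambda)$ and no prior knowledge of $d$.

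### 4.5. Proofs of the main guarantees

*Proof of Theorem 1.1.* If $\lambda\ge n$, take $\hat K=0$. Otherwise, apply Proposition 2.2 with $\eta=\lambda/(4n^2)$, so that $\|K-K'\|\le\lambda/(4n)$. Then $\big|\|v\|_{K'}-\|v\|_K\big|\le\frac12\sqrt\lambda\,\|v\|$. Weyl's inequality gives
$$
d_{\rm eff}(K';\lambda I/4)\le d_{\rm eff}(\lambda/4)+1\le4d.
$$
Apply Theorem 4.4 and Section 4.4 to $K'$ with tolerance $\lambda/4$. The two errors add to give (1.3). Since $d\le n+1$, the operation counts follow from (2.1). ∎

*Proof of Corollary 1.2.* By (1.3), with $\lambda=\epsilon^2\mu/16$,
$$
|v^T(\hat K-K)v|\le2\sqrt\lambda\,\|v\|\,\|v\|_K+\lambda\|v\|^2\le\Big(\frac\epsilon4+\frac{\epsilon^2}{16}\Big)\|v\|_{K+\mu I}^2. \tag{4.3}
$$
This proves (1.5). It follows that $(\hat K+\mu I)^{-1}b$ has relative error at most $(\epsilon/3)/(1-\epsilon/3)\le\epsilon/2$. Solve for this vector to relative accuracy $\epsilon/10$. ∎

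## 5. Limits on further improvement

One may ask whether fast matrix multiplication can be avoided, and whether the power of $d_{\rm eff}$ that multiplies $n$ can be removed. We give evidence against both possibilities. The evidence applies to the easier task of estimating $b^T(K+\mu I)^{-1}b$ within a factor of two. Corollary 1.2, with $\epsilon=1/2$, does this by returning $b^T\hat\alpha$.

All known algorithms that detect a $k$-clique in an $N$-vertex graph in time $O(N^{k-\gamma})$ use fast matrix multiplication; see [1]. The *hyperclique hypothesis* [18] states that, for every $k>3$ and $\gamma>0$, no randomized algorithm detects a $k$-clique in a 3-uniform hypergraph in time $O(N^{k-\gamma})$. We read this hypothesis in the same machine model as the algorithm under consideration.

**Theorem 5.1.** *Let $a,\theta,c\ge0$ be constants, and write $d=1+d_{\rm eff}(\mu)$. Suppose that an algorithm estimates $b^T(K+\mu I)^{-1}b$ within a factor of two for Gaussian kernel matrices, with probability at least $2/3$, in time*
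$$
\big(nD+nD^ad^{\,\theta}+(Dd)^c\big)\cdot\mathrm{polylog}(n+1/\mu).
$$

1. *If $\theta<1$, then for some $k$ and $\gamma>0$, elementary enumeration and one call to the algorithm detect $k$-cliques in graphs in time $O(N^{k-\gamma})$.*
2. *Under the hyperclique hypothesis, $\theta\ge\dfrac{s-2a}{s(s-1)}$ for every integer $s\ge3$. In particular, $\theta>0$ for every $a$, and $\theta\ge1/2$ when $a=0$.*

The hardness result for kernel ridge regression in [6] concerns very high accuracy, whereas the accuracy here is constant. Theorem 5.1 does not show that the exponent $1/2$ is optimal when arbitrary polynomial factors in $D$ are allowed, as they are in Theorem 1.1. That question remains open.

The proof rests on the following reduction, which is established in Appendix A.3.

**Proposition 5.2.** *Fix $q\ge1$. Let $f$ be a sum of distinct multilinear monomials of degree $q$ in $D$ variables, and let $n_0$ query points in $\{0,1\}^D$ be given. In $O(nD)$ operations, one can construct an instance of (1.1) with*
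$$
n=n_0+O(D^q),\qquad \mu\ge n^{-O(1)},\qquad d_{\rm eff}(\mu)=O(D^q),
$$
*such that an estimate of $b^T(K+\mu I)^{-1}b$ within a factor of two decides whether $f$ vanishes at every query point.*

*Proof of Theorem 5.1.* For item 1, use one variable per vertex, so $D=N$. Let $f$ have one monomial for each $q$-clique. For each $(k-q)$-clique, take as a query the indicator of its common neighborhood. The graph has a $k$-clique exactly when $f$ is nonzero at some query.

When $k$ is large in terms of $q$ and $c$, the total time is $N^{k-q+\max\{1,\,a+\theta q\}+o(1)}$. Choose $q\ge2$ with $a+\theta q<q$.

For item 2, use one variable $y_{uv}$ per pair of vertices. Let $f$ have the monomial $\prod_{\{u,v\}\subseteq A}y_{uv}$ for each $s$-clique $A$ of the hypergraph. Thus $D\le N^2$ and $q=\binom s2$.

For each $(k-s)$-clique $B$, form the query in which $y_{uv}=1$ exactly when $u,v\notin B$ and $B\cup\{u,v\}$ is a clique. Every triple in $A\cup B$ lies in $A$ or in one of the sets $B\cup\{u,v\}$ with $u,v\in A$. Hence a $k$-clique exists exactly when $f$ is nonzero at some query.

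For large $k$, the total time is $N^{k-s+\max\{2,\,2a+\theta s(s-1)\}+o(1)}$. Since $s\ge3$, the hypothesis forces $2a+\theta s(s-1)\ge s$. ∎

## 6. Applications

Each statement in this section holds on the event that Theorem 1.1 succeeds.

### 6.1. Statistical accuracy

Let $b=f+\xi$, where $f_i=f_\star(x_i)$ for a function $f_\star$ in the Hilbert space $\mathcal H$ of the kernel. Assume that the noise $\xi$ is centered, with covariance at most $\varsigma^2I$. The standard bound on the expected squared error of the exact fitted values is $\mu\|f_\star\|_{\mathcal H}^2+\varsigma^2d_{\rm eff}(\mu)$. Our approximation matches it up to constants.

**Corollary 6.1.** *Let $d=1+d_{\rm eff}(\mu)$. At the cost (1.4), one can construct $\hat K$ so that $\hat f=\hat K(\hat K+\mu I)^{-1}b$ satisfies*
$$
\mathbb E_\xi\|\hat f-f\|^2\le2\mu\|f_\star\|_{\mathcal H}^2+16\,\varsigma^2d.
$$

*Proof.* At tolerance $\lambda\le\mu$, the rank of $\hat K$ is at most $\kappa d\mu/\lambda$, where $\kappa=\widetilde O(1)$ depends polylogarithmically on $\lambda$. We may therefore choose $\lambda\le\mu/\max\{16,\kappa\}$ with $\mu/\lambda=\widetilde O(1)$.

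By (1.5), the squared bias is at most
$$
\mu f^T(\hat K+\mu I)^{-1}f\le2\mu f^T(K+\mu I)^{-1}f\le2\mu\|f_\star\|_{\mathcal H}^2.
$$
By (1.3), we have $\lambda_j(\hat K)\le2\lambda_j(K)+2\lambda$. The variance is therefore at most
$$
\varsigma^2\sum_{j\le\operatorname{rank}\hat K}\Big(\frac{2\lambda_j(K)}{\lambda_j(K)+\mu}+\frac{2\lambda}\mu\Big)^2\le8\varsigma^2\Big(d+\frac{\kappa d\lambda}{\mu}\Big)\le16\,\varsigma^2d.\qquad\blacksquare
$$

### 6.2. Gaussian process prediction

Divide the points into a training set $A$ and a test set $B$. Let the observations $y$ be centered normal with covariance $K+\mu I$.

**Corollary 6.2.** *With $\hat K$ as in Corollary 1.2, set $\hat y_B=\hat K_{BA}(\hat K_{AA}+\mu I)^{-1}y_A$. At every test point, the mean squared error is at most $1+\epsilon$ times that of the exact posterior mean.*

*Proof.* The error of a linear predictor at $i\in B$ is $v^Ty$, where $v_i=1$ and $v$ is supported on $A\cup\{i\}$. Its mean square is $\|v\|^2_{K+\mu I}$. The posterior mean minimizes this quantity, while $\hat y_i$ minimizes $\|v\|^2_{\hat K+\mu I}$. By (1.5), the loss is a factor of at most $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. ∎

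All of these predictions together require one product with $\hat K$ and one application of Lemma 4.1 to the training rows.

### 6.3. Other kernels

Theorem 4.4 applies, after scaling, to the polynomial kernel $(1+\langle x,x'\rangle)^p$, which has $r=D+1$. The overhead is polynomial in the degree.

Theorem 1.1 also extends to a convex combination of $q$ Gaussian kernels, with an extra factor polynomial in $q$. Approximate each weighted summand with tolerance $\lambda/q$. Its effective dimension at that level is at most $q\,d_{\rm eff}(\lambda)$, by Lemma 2.1. The triangle inequality in $\mathbb R^q$ gives (1.3) for the sum, and Lemma 4.1 applies to the concatenated factors.

## 7. Conclusion

The effective dimension determines the rank of a good kernel approximation. For Gaussian and other product kernels, the work per data point can be close to the square root of that rank, however small the regularization. Under the hyperclique hypothesis, it cannot be made independent of the rank.

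These results are asymptotic. The polynomial factors in $D$ are large, the best multiplication exponents are not practical, and we have not analyzed rounding errors or run experiments. Strassen's algorithm alone already gives the bound $\widetilde O(n\,d^{0.904}+d^{2.81})$, so reducing the overhead in the width of the sketch is a natural next step.

## Appendix A. Proofs of main results

### A.1. Proof of Proposition 3.2

*Moments of the sweep.* Write $R_t=B_tB_t^*$. Given $B_t$, the $p$ columns of $B_{t-1}$ are independent circular normal vectors with covariance $\Gamma/p$, where $\Gamma=G_t\circ R_t$. Hence $\mathbb E[R_{t-1}\mid B_t]=\Gamma$, and induction gives $\mathbb ER_t=H_t$. This proves the first claim. Wick's formula gives
$$
\mathbb E\big[(R_{t-1})_{ij}(R_{t-1})_{kl}\mid B_t\big]=\Gamma_{ij}\Gamma_{kl}+p^{-1}\Gamma_{il}\Gamma_{kj}. \tag{A.1}
$$

We claim that there are weights $w_J\ge0$, indexed by $J\subseteq\{t+1,\dots,p\}$ and summing to $(1+1/p)^{p-t}\le\mathrm e$, such that
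$$
\mathbb E\big[(R_t)_{ij}(R_t)_{kl}\big]=\sum_Jw_J\,(G_{J^c})_{ij}(G_{J^c})_{kl}\,(G_J)_{il}(G_J)_{kj}. \tag{A.2}
$$
Here $J^c$ is the complement within $\{t+1,\dots,p\}$.

The claim is clear for $t=p$. In passing from $t$ to $t-1$, the first term of (A.1) keeps the set $J$ and its weight. The second term exchanges the indices $j$ and $l$, so it replaces $J$ by $J^c\cup\{t\}$ and divides the weight by $p$. This proves (A.2).

Multiply (A.2) by $E_{ij}(P^{-1})_{jk}E_{kl}$ and sum over $j$ and $k$. The result is
$$
\mathbb E\big[(E\circ R)P^{-1}(E\circ R)\big]=\sum_Jw_J\;G_J\circ\Big[(E\circ G_{J^c})\,(P^{-1}\circ G_J)\,(E\circ G_{J^c})\Big]. \tag{A.3}
$$

*The matrix $\Sigma$.* For each $J$, define
$$
P_J=(VV^T)\circ G_J+\Delta,\qquad\Sigma_J=V^T(P_J^{-1}\circ G_J)V,
$$
and set $\Sigma=\sum_Jw_J\Sigma_J$. Since $G_{J^c}$ is a correlation matrix and $\Delta$ is diagonal, we have $P=P_J\circ G_{J^c}$. Item 2 of Lemma 2.1 gives
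$$
\operatorname{tr}\Sigma_J=d_{\rm eff}\big((VV^T)\circ G_J;\Delta\big)\le d_{\rm eff}(N;\Delta).
$$
Thus $\operatorname{tr}\Sigma\le\mathrm e\,d_{\rm eff}(N;\Delta)$.

*Bounding one term.* Factor $G_{J^c}=XX^T$, where $X$ has columns $x_a$, and write $G_J=\sum_by_by_b^T$. Set $F=V\odot X$. We show that
$$
F^T(P^{-1}\circ G_J)F\preceq\Sigma_J\otimes I. \tag{A.4}
$$
This inequality is in the spirit of the operator form of strong subadditivity [17], but it has a direct proof. For $u=\sum_au_a\otimes e_a$, we have $Fu=\sum_ax_a\circ(Vu_a)$. Item 1 of Lemma 2.1, applied for each $b$, gives
$$
(Fu)^T(P^{-1}\circ G_J)(Fu)=\sum_b\|y_b\circ Fu\|^2_{P^{-1}}\le\sum_{a,b}\|y_b\circ(Vu_a)\|^2_{P_J^{-1}}=\sum_au_a^T\Sigma_Ju_a.
$$
This proves (A.4).

Now $E\circ G_{J^c}=F(Q\otimes I)F^T$. By (A.4), the bracket in (A.3) is at most
$$
F(Q\Sigma_JQ\otimes I)F^T=(VQ\Sigma_JQV^T)\circ G_{J^c}.
$$
Multiply entrywise by $G_J$ and sum with the weights $w_J$. We find that (A.3) is at most
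$$
(VQ\Sigma QV^T)\circ H_t\preceq\|Q\Sigma Q\|\,N\preceq\|Q\Sigma Q\|\,P.\qquad\blacksquare
$$

### A.2. Proof of Proposition 4.3

Write $\Phi=K^{1/2}$ and $P=Z^TS^TSZ+\nu I$. Restricting (4.1) to the first block gives $\|ZP^{-1/2}\|^2\le2$. Also, $P\succeq\nu I$ and $\|P^{-1/2}Z^TS^T\|\le1$. Therefore
$$
\|U\|\le\sqrt2,\qquad\|Z-USZ\|=\nu\|ZP^{-1}\|\le\sqrt{2\nu}.
$$

Decompose $\Phi=Z\Theta+E$, where
$$
\Theta=Z^T(ZZ^T+\nu I)^{-1}\Phi,\qquad E=\nu(ZZ^T+\nu I)^{-1}\Phi.
$$
The first hypothesis gives
$$
\Theta^T\Theta+\nu^{-1}E^TE=\Phi(ZZ^T+\nu I)^{-1}\Phi\preceq\Lambda I.
$$
For a unit vector $u$, the vector $Eu$ is the image under $F$ of $(-\Theta u,\,u)$. The upper bound in (4.1) now yields
$$
\|SEu\|^2\le\tfrac32\big(\|Eu\|^2+\nu\|\Theta u\|^2+\nu\big)\le3\Lambda\nu.
$$

Combining these estimates, we obtain
$$
\|\Phi-US\Phi\|\le\|(Z-USZ)\Theta\|+\|E\|+\|USE\|\le(\sqrt2+1+\sqrt6)\sqrt{\Lambda\nu}\le5\sqrt{\Lambda\nu}.
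$$
Finally, $\hat K=\hat\Phi\hat\Phi^T$ with $\hat\Phi=[\,US\Phi\ \ \sqrt\nu\,U\,]$, and
$$
\big\|\hat\Phi-[\,\Phi\ \ 0\,]\big\|^2\le25\Lambda\nu+2\nu\le36\Lambda\nu.
$$
The triangle inequality completes the proof. ∎

### A.3. Proof of Proposition 5.2

*The instance.* Append to the queries all vectors in $\{0,1\}^D$ with at most $q$ ones, and call these vectors anchors. There are at most $(D+1)^q$ of them. Let $y_1,\dots,y_n$ list all the points. For a small constant $c_q>0$, set
$$
\zeta=\big(c_q\,n^{-1}D^{-3q}\big)^2,\qquad\mu=\zeta^{q+1/2},\qquad\sigma^{-2}=\log(1+\zeta).
$$
Let $w_i=\exp(-\|y_i\|^2/(2\sigma^2))$, which lies in $[1/2,1]$. Set $b_i=w_if(y_i)$ at the anchors and $b_i=0$ at the queries. At an anchor, $f(y_i)$ is either zero or a single coefficient of $f$.

Write $y^A=\prod_{j\in A}y(j)$. Since the points are binary,
$$
K_{ij}=w_iw_j(1+\zeta)^{\langle y_i,y_j\rangle}=w_iw_j\sum_{A\subseteq\{1,\dots,D\}}\zeta^{|A|}y_i^Ay_j^A.
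$$
For small $c_q$,
$$
\mu^{-1}\sum_{|A|>q}\zeta^{|A|}\le2\zeta^{1/2}D^{q+1}\le1/n. \tag{A.5}
$$
The terms with $|A|\le q$ form a matrix of rank at most $(D+1)^q$. The other terms form a psd matrix of trace at most $\mu$. Item 3 of Lemma 2.1 gives $d_{\rm eff}(\mu)\le(D+1)^q+1$.

*The gap.* The variational formula for ridge regression states that $\rho^2:=\mu\,b^T(K+\mu I)^{-1}b$ equals
$$
\min_g\ \sum_i\big(w_ig(y_i)-b_i\big)^2+\mu\sum_A\zeta^{-|A|}g_A^2,
$$
where $g=\sum_Ag_Ay^A$ ranges over multilinear polynomials. If $f$ vanishes at every query, the choice $g=f$ gives $\rho^2\le\zeta^{1/2}D^q\le c_qD^{-2q}$.

Suppose instead that $f(y)\ge1$ at some query $y$. Split the minimizer by degree as $g=g_{\le q}+g_{>q}$. At the anchors, $g_{>q}$ vanishes, so $|g_{\le q}-f|\le2\rho$ there. By Möbius inversion, each coefficient of $g_{\le q}-f$ has magnitude at most $2^{q+1}\rho$.

Cauchy–Schwarz and (A.5) give $|g_{>q}(y)|\le\rho$. The loss at the query gives $|g(y)|\le2\rho$. Therefore
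$$
1\le f(y)\le\big(2^{q+1}(D+1)^q+3\big)\rho.
$$
For small $c_q$, the bounds on $\rho^2$ in the two cases differ by a factor of more than four. ∎

## Appendix B. Proofs of additional results

### B.1. Proof of Lemma 2.1

For item 1, note that $\sum_a\|x_a\circ v\|_P^2=\|v\|^2_{P\circ H}$. Cauchy–Schwarz gives
$$
v^T\sum_ax_a\circ g_a=\sum_a(x_a\circ v)^Tg_a\le\|v\|_{P\circ H}\Big(\sum_a\|g_a\|^2_{P^{-1}}\Big)^{1/2}.
$$
Maximize over $v$.

For item 2, take $P=A+\Delta$ and $g_a=x_a(i)\,e_i$ in item 1. This gives $[(A\circ H+\Delta)^{-1}]_{ii}\le[(A+\Delta)^{-1}]_{ii}$. Now use the identity $d_{\rm eff}(A;\Delta)=n-\operatorname{tr}(\Delta(A+\Delta)^{-1})$.

The same identity shows that $d_{\rm eff}$ is monotone in its first argument, which is the first inequality in item 3. The second follows from $(A+A'+\Delta)^{-1}\preceq(A+\Delta)^{-1}$.

Item 4 follows from $A+\Delta/c\succeq(A+\Delta)/c$.

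For item 5, the matrix $A^{1/2}(A+\Delta)^{-1}A^{1/2}$ always lies between $0$ and $I$. Its change therefore has norm at most one, and the change has rank at most one. ∎

### B.2. Proof of Proposition 2.2

Set $L=\lceil\log_2(n^2/\delta)\rceil$ and $p=DL$. Rescale the data so that
$$
K_{ij}=\prod_{c=1}^Dg\big(x_i(c)-x_j(c)\big)^L,\qquad g(u)=\mathrm e^{-\pi u^2}.
$$
For $T\ge1$ and $\theta\in[1/T,2/T]$, define
$$
h_\theta(u)=\frac{\sum_{|k|\le T^2}g(k\theta)\cos(2\pi k\theta u)}{\sum_{|k|\le T^2}g(k\theta)}.
$$
The number $h_\theta(u-u')$ is the inner product of two unit vectors of dimension at most $2T^2+1$, whose entries are weighted sines and cosines of multiples of $u$ and $u'$.

Poisson summation gives
$$
\sum_{k\in\mathbb Z}g(u-k/\theta)=\theta\sum_{k\in\mathbb Z}g(k\theta)\cos(2\pi k\theta u).
$$
On the left, the period is at least $T/2$, so all terms except the largest contribute $O(\mathrm e^{-cT^2})$ for an absolute constant $c>0$. On the right, the terms with $|k|>T^2$ contribute at most the same order. Taking $u=0$ shows that the normalization changes the result by at most this order as well. We can therefore choose $T^2=O(\log(p/\eta))$ so that, for all $u$ and $\theta$,
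$$
\big|h_\theta(u)-g(\operatorname{dist}(u,\theta^{-1}\mathbb Z))\big|\le\frac\eta{2p},\qquad g(T/64)\le\frac\eta{2p}.
$$

Construct $K'$ by replacing each of the $p$ copies of $g$ with $h_\theta$, using an independent uniform $\theta\in[1/T,2/T]$ each time. Fix a pair of points, and consider two cases.

Suppose first that every coordinate difference has magnitude at most $T/4$. Then each factor changes by at most $\eta/(2p)$. All factors are bounded by one, so the product changes by at most $\eta/2$.

Suppose next that some coordinate difference $u$ has $|u|>T/4$. Then $K_{ij}\le\eta/(2p)$. The variable $u\theta$ is uniform on an interval of length greater than $1/4$, so it lies within $1/32$ of an integer with probability at most $1/4$. Otherwise $\operatorname{dist}(u,\theta^{-1}\mathbb Z)\ge T/64$, and $|h_\theta(u)|\le\eta/p$. Thus $|K'_{ij}|\le\eta/p$, except with probability $4^{-L}\le\delta/n^2$.

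Since $p\ge2$, a union bound over the pairs completes the proof. ∎

### B.3. Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* Condition on $V_t$, and set $T=(M\circ H_t)^{1/2}V_t$. Then $\operatorname{tr}(MN_{t-1})=\|T\|_F^2$ and $\operatorname{tr}(MN_t)=\|T\Omega_t\|_F^2$. If $T\ne0$, their ratio is a convex combination of $\chi^2_m/m$ variables.

By Jensen's inequality, the ratio obeys the Chernoff bound for a single such variable. It therefore lies within $1/(2p)$ of one, except with probability $2\mathrm e^{-m/(32p^2)}$. Multiply these bounds over the steps. ∎

*Proof of Lemma 3.4.* An $m\times k$ standard normal matrix has norm at most $\sqrt m+\sqrt k+s$. When $k\le m$, its least singular value is at least $\sqrt m-\sqrt k-s$. Each statement fails with probability at most $\mathrm e^{-s^2/2}$ [9, Theorem II.13].

Take $s=\sqrt m/(4p)$. Then $\|\Omega\|\le3\sqrt r$, and $\|u\|\le(1+1/p)\|\Omega^Tu\|$ on the null space of $Q$. For an arbitrary vector $u$, it follows that
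$$
\|u\|\le(1+1/p)\|\Omega^T(u-Qu)\|+\|Qu\|\le(1+1/p)\|\Omega^Tu\|+7\sqrt r\,\|Qu\|.
$$
Square this bound, using $(x+y)^2\le(1+1/p)x^2+(1+p)y^2$. ∎

### B.4. Proof of Lemma 4.1

Let $f_i^T$ be the rows of $F$, and set $u_i=(F^TF+\nu I)^{-1/2}f_i$. Then $\|u_i\|^2=\tau_i(FF^T)$ and $\sum_iu_iu_i^T\preceq I$. Let $\xi_i$ indicate that row $i$ is sampled.

The summands $(\xi_i/\pi_i-1)u_iu_i^T$ vanish when $\pi_i=1$. Their norms and their total variance are at most $1/(C\log(n/\delta))$, and they act on a space of dimension at most $n$. Applying (3.2) with both signs proves item 1.

For item 2, consider the ridges $\nu'=2^j\nu$ in decreasing order. At each level, we maintain an explicit matrix $P$ between $\frac12(F^TF+\nu'I)$ and $\frac32(F^TF+\nu'I)$. When $\nu'\ge L$, take $P=\nu'I$.

After $\nu'$ is halved, $P$ is still accurate to a constant factor. Compute a Cholesky factorization $P=R^TR$ and the product $FR^{-1}\Gamma$, where $\Gamma$ is a normalized Gaussian matrix with $\widetilde O(1)$ columns. By the chi-square tail bound, the squared row norms of this product estimate all leverage scores at the new level within a constant factor. These scores sum to at most $\ell$. By item 1, a sample of $\widetilde O(\ell)$ rows gives the next matrix $P$. Each of the logarithmically many levels costs $\widetilde O(T+\ell^\omega)$.

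At the final level, the same computation gives the numbers $\hat\tau_i$. To solve $(FF^T+\nu I)x=b$, apply Richardson iteration to $(F^TF+\nu I)y=F^Tb$ with preconditioner $P$ and step size $1/2$. The energy norm of the error contracts by a factor of $2/3$ at each step. Return $x=(b-Fy)/\nu$. This last operation amplifies the relative error by at most $1+L/\nu$, so logarithmically many iterations suffice. ∎
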